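\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\F}{\mathsf F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.9\linewidth}#2\end{minipage}}\\[4pt]#1\end{center}}

\title{Ebb: Efficient Online Multilinear Prediction with Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of linear forms are the building blocks of factorization machines, polynomial networks and tensor models with side information. The standard way to learn them efficiently online is to flatten the tensor into a matrix. For $k$ factors in dimension $d$ this gives regret about $\sqrt{d^{\lceil k/2\rceil}T}$. We give a deterministic polynomial-time algorithm, called Ebb, with regret $\widetilde O(\sqrt{d^{k/2}T})$ for every fixed $k\ge2$. The inputs may be arbitrary vectors chosen by an adaptive adversary, and the comparator's factors are assumed bounded on those inputs. For weight vectors of norm at most $B$ the dimension can be replaced by $B^2$, so the result also holds with kernels. The exponent $k/2$ is optimal for efficient algorithms under the usual hardness assumption for random $k$-XOR. Ebb accumulates gradients in a tensor that is damped along one mode, and its analysis rests on one energy inequality, applied at three levels of contraction.
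\end{abstract}

\section{Introduction}

Many predictors model interactions by multiplying linear functions of their inputs. Given vectors $\xi^1,\dots,\xi^k\in\R^d$, describing for instance a user, an item and a context, they output a combination of terms
\[
\ip{w^1}{\xi^1}\ip{w^2}{\xi^2}\cdots\ip{w^k}{\xi^k}.
\]
Factorization machines \cite{rendle} and networks with polynomial activations \cite{lss} are built from such terms. When the inputs are standard basis vectors, the task is to predict entries of a low-rank tensor.

For $k=2$, online matrix prediction gives efficient algorithms with regret $\widetilde O(\sqrt{dT})$ \cite{hks,frs}. For larger $k$ one can merge the modes into two groups and apply a matrix algorithm, which gives $\widetilde O(\sqrt{d^{\lceil k/2\rceil}T})$. This is wasteful when $k$ is odd, since it makes three modes as expensive as four. Christiano \cite{christiano} recorded the flattening bound for basis-vector inputs and asked whether any efficient algorithm improves on it. Work on refuting XOR formulas suggests that the right exponent is $k/2$. The arguments there assume that the inputs are random, or partition a hypergraph known in advance according to its codegrees. In online learning with features the inputs are not random, they are not known in advance, and they form no hypergraph.

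We show that the exponent $k/2$ is attainable in this generality. Our algorithm, Ebb, keeps a running sum of gradient tensors. Whenever a new input arrives, a small part of the sum drains away along the direction of that input in one mode. This damping takes the place of the combinatorial regularization used in refutation algorithms.

For a fixed $k$, inputs of norm at most one, and comparators with $\|w^i\|\le B$ whose factors lie in $[-1,1]$ on the observed inputs, the regret of Ebb is
\[
\widetilde O\Big(\sqrt{\min\{d,B^2\}^{k/2}\,T}\Big).
\]
Here $\widetilde O$ hides powers of $\log(dBT)$. In the dimension-free regime the bound reads $\widetilde O(B^{k/2}\sqrt T)$. Gradient descent with the product kernel gives $B^k\sqrt T$, and flattening gives $\widetilde O(B^{\lceil k/2\rceil}\sqrt T)$. We derive consequences for polynomial networks and for local learning with features, and the latter contains a positive answer to Christiano's question. For three modes we also show how extra running time lowers the regret, down to $\widetilde O(\sqrt{dT})$.

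\subsection{Ebb for three modes}

The case $k=3$ contains the whole difficulty. On round $t$ the learner sees vectors $a_t\in\R^{n_1}$, $b_t\in\R^{n_2}$, $c_t\in\R^{n_3}$. It competes with $\ip x{a_t}\ip y{b_t}\ip z{c_t}$, where the squared norms of $x,y,z$ are at most $N_1,N_2,N_3$. Algorithm 1 uses a matrix predictor $\Mat(N,\eta)$, defined in Section \ref{sec:mat}, which is shown a matrix $X_t$ and competes with the bilinear forms $u\tr X_tv$. We write $S[c]$ for the matrix obtained by contracting the third mode of $S$ with $c$, and $\circ$ for the outer product.

\algbox{Algorithm 1: Ebb, three modes.}{
Set $\Lambda=\log(2n_1n_2+1)$, \ $\mu=N_3/T$, \ $\theta=\sqrt{N_1N_2/N_3}$, \ $K=1+5\Lambda\theta$, \ $S_0=0$.\\[2pt]
Create $\mathcal P^x=\Mat(N_1,\mu)$, \ $\mathcal P^y=\Mat(N_2,\mu)$, \ $\mathcal P^{xy}=\Mat(N_1N_2,\theta\mu/2)$.\\[2pt]
For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $a_t,b_t,c_t$. Let $A_t=a_tb_t\tr$ and $M_t=S_{t-1}[c_t]$.
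\item Compute $r^x_t=\mathcal P^x(A_tM_t\tr)$, \ $r^y_t=\mathcal P^y(A_t\tr M_t)$, \ $r^{xy}_t=\mathcal P^{xy}(A_t\otimes M_t\tr)$.
\item Let $h_t=a_t\tr M_tb_t+r_t^x+r_t^y$ and $p_t=r^{xy}_t+\frac\theta2h_t$. Predict $q_t=\sqrt{\mu/K}\,p_t$.
\item Receive $g_t\in[-1,1]$ and pass it to the three matrix predictors.
\item Update $S_t=S_{t-1}+(g_tA_t-\mu M_t)\circ c_t$.
\end{enumerate}}

The algorithm comes from eliminating $z$ by Cauchy--Schwarz. What remains is the squared norm of $S_T$ contracted with $x$ and $y$. Its increments are bilinear in $x\otimes y$ and $y\otimes x$, so $\mathcal P^{xy}$ can track them. The price is a variance term, $\sum_t(\|M_t\tr x\|^2+\|M_ty\|^2)$, which an adversary can make large.

Damping lets us charge this variance to the growth of $S_t$ contracted with only one of $x$ and $y$. That growth is tracked by $\mathcal P^x$ and $\mathcal P^y$. Their variance is in turn charged to the growth of $\|S_t\|_\F^2$, which the learner observes. So an adversary who inflates the variance must also make $g_t$ correlate with $h_t$, and the learner recovers the cost by including $h_t$ in its prediction.

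\subsection{Related work}

Hazan, Kale and Shalev-Shwartz \cite{hks} gave near-optimal efficient algorithms for online matrix prediction. Christiano \cite{christiano} and Awasthi et al.\ \cite{aclr} obtained sharp bounds for predicting the labels of pairs of items. Our matrix predictor is the potential-based algorithm of Foster, Rakhlin and Sridharan \cite{frs}, which builds on the matrix Laplace transform method \cite{tropp}. We evaluate its variance at the comparator, as in \cite{sl}, rather than in spectral norm.

Squaring an odd-order form and rearranging the result as a square matrix is a standard step in refuting random formulas \cite{cgl,aow}. Barak and Moitra \cite{bm} used it to complete third-order tensors from $\widetilde O(d^{3/2})$ uniformly random entries. The closest work to ours is on semirandom refutation \cite{agk,gkm,hkm,kl}, where the hypergraph is arbitrary and the signs are random. It reaches the exponent $k/2$ offline and for basis-vector inputs, by first decomposing the hypergraph. We use the same squaring step, but control the variance differently.

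The damping is the least-mean-squares update, and the energy calculation is familiar from its worst-case analysis \cite{clw}. Keeping one preconditioner for each mode of a tensor follows Gupta, Koren and Singer \cite{gks}. The particular preconditioner we use is an online core set in the manner of Woodruff and Yasuda \cite{wy}.

\section{Background and technical tools}

Vector norms are Euclidean, $\|\cdot\|_\F$ is the Frobenius norm, and $\log$ is the natural logarithm. If $S\in\R^{n_1\times n_2\times n_3}$ has slices $S^1,\dots,S^{n_3}\in\R^{n_1\times n_2}$, then $S[c]=\sum_lc_lS^l$. For a matrix $M$, the tensor $M\circ c$ has slices $c_lM$.

\subsection{Online multilinear prediction}

On each of $T$ rounds the learner receives $k$ vectors $a_t^i\in\R^{n_i}$ of norm at most one. It predicts $q_t\in\R$ and then receives $g_t\in[-1,1]$. The horizon $T$ is known. Given \emph{budgets} $N_1,\dots,N_k\ge1$, we call $(w^1,\dots,w^k)$ \emph{admissible} if
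\[
\|w^i\|^2\le N_i\qquad\text{and}\qquad|\ip{w^i}{a^i_t}|\le1\qquad\text{for all }i,t.
\]
Admissibility is judged in hindsight. For basis-vector inputs and $N_i=n_i$, all sign vectors are admissible. With $f_t=\prod_i\ip{w^i}{a_t^i}$, the \emph{regret} against this comparator is
\[
\mathcal R_T=\sum_{t=1}^Tg_t(f_t-q_t).
\]
Regret is affine in $(f_t)$, so a uniform bound extends to convex combinations of comparators. It also covers every sequence of convex $1$-Lipschitz losses $\ell_t$. Indeed, taking $-g_t\in\partial\ell_t(q_t)$ gives $\ell_t(q_t)-\ell_t(f_t)\le g_t(f_t-q_t)$. All of our upper bounds hold for every sequence, and hence against adaptive adversaries.

\subsection{Kronecker products and matrix inequalities}

We use the following standard facts; see \cite{bhatia,tropp}.

\begin{lemma}\label{lem:facts}
For matrices and vectors of compatible sizes, with $Y,Z$ symmetric:
\begin{enumerate}
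\item[(i)] $(A\otimes B)(u\otimes v)=Au\otimes Bv$, \ $(A\otimes B)\tr=A\tr\otimes B\tr$, and $\ip{u\otimes v}{u'\otimes v'}=\ip u{u'}\ip v{v'}$;
\item[(ii)] $Z\mapsto\log\Tr e^Z$ is convex and is at least $\lambda_{\max}(Z)$;
\item[(iii)] $\Tr e^{Z+Y}\le\Tr(e^Ze^Y)$ (Golden--Thompson).
\end{enumerate}
\end{lemma}

\subsection{Matrix prediction}\label{sec:mat}

The predictor $\Mat(N,\eta)$ receives matrices $X_t\in\R^{n\times n}$. It keeps a symmetric matrix $Z_t$ of order $2n+1$, starting from $Z_0=0$. On round $t$, let
\[
Y_t=\begin{pmatrix}0&X_t&0\\X_t\tr&0&0\\0&0&0\end{pmatrix},
\qquad
\phi_t(g)=\log\Tr\exp\Big(Z_{t-1}+\eta gY_t-\frac{\eta^2}2Y_t^2\Big).
\]
The predictor outputs $r_t=\frac N{2\eta}(\phi_t(1)-\phi_t(-1))$. On receiving $g_t$ it sets $Z_t=Z_{t-1}+\eta g_tY_t-\frac{\eta^2}2Y_t^2$. The next lemma adapts \cite{frs} and is proved in Appendix \ref{app:mat}. It places no restriction on the size of $X_t$.

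\begin{lemma}\label{lem:mat}
For all $X_1,\dots,X_T$, all $g_t\in[-1,1]$, and all $u,v$ with $\|u\|^2,\|v\|^2\le N$,
\[
\sum_tg_t\,u\tr X_tv\le\sum_tg_tr_t+\frac{N\log(2n+1)}\eta+\frac\eta4\sum_t\big(\|X_tv\|^2+\|X_t\tr u\|^2\big).
\]
\end{lemma}

\section{Analysis of Ebb for three modes}

We number the modes so that the third has the largest budget.

\begin{theorem}\label{thm:three}
Suppose that $N_1,N_2\le N_3$ and $T\ge2N_3$. Against every admissible comparator, Algorithm 1 has regret
\[
\mathcal R_T\le2\sqrt{T\big(N_3+5\Lambda\sqrt{N_1N_2N_3}\big)},\qquad\Lambda=\log(2n_1n_2+1).
\]
\end{theorem}

The condition on $T$ is harmless. If $T<2N_3$, always predicting zero gives regret at most $T\le\sqrt{2N_3T}$, and we take this to be the algorithm in that case. When all budgets and dimensions equal $n$, the bound is $O(\sqrt{n^{3/2}T\log n})$. In comparison, Lemma \ref{lem:mat} applied to the flattened inputs $(a_t\otimes b_t)c_t\tr$, padded to be square, gives $O(\sqrt{n^2T\log n})$.

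For the rest of the section fix an admissible $(x,y,z)$, and write
\[
\alpha_t=\ip x{a_t},\quad\beta_t=\ip y{b_t},\quad\gamma_t=\ip z{c_t},\quad m_t=x\tr M_ty,
\]
\[
V_0=\sum_t\|M_t\|_\F^2,\qquad V_x=\sum_t\|M_t\tr x\|^2,\qquad V_y=\sum_t\|M_ty\|^2.
\]
The heart of the proof is a bound on $V_x+V_y$. Its right-hand side does not involve the comparator, and the only term in it that can be large is one that the learner can collect.

\begin{lemma}\label{lem:variance}
Under the assumptions of Theorem \ref{thm:three},
\[
\mu(V_x+V_y)\le20\Lambda T+4\sum_tg_th_t.
\]
\end{lemma}

We derive it from an energy inequality for the damped update. For a linear map $\cL$ from $\R^{n_1\times n_2}$ to a Euclidean space, let $\cL S$ be the matrix with columns $\cL S^1,\dots,\cL S^{n_3}$.

\begin{lemma}\label{lem:energy}
If $0<\mu\le1/2$, then for every linear map $\cL$,
\[
\|\cL S_T\|_\F^2+\mu\sum_t\|\cL M_t\|^2\le2\sum_t\|\cL A_t\|^2+2\sum_tg_t\ip{\cL A_t}{\cL M_t}.
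\]
\end{lemma}

\begin{proof}
Let $W_t=\cL S_t$, $u_t=\cL A_t$ and $v_t=\cL M_t$. By linearity, $v_t=W_{t-1}c_t$ and $W_t=W_{t-1}+(g_tu_t-\mu v_t)c_t\tr$. Since $\|c_t\|\le1$ and $|g_t|\le1$,
\begin{align*}
\|W_t\|_\F^2-\|W_{t-1}\|_\F^2
&=2\ip{g_tu_t-\mu v_t}{v_t}+\|g_tu_t-\mu v_t\|^2\|c_t\|^2\\
&\le2g_t\ip{u_t}{v_t}-2\mu\|v_t\|^2+2\|u_t\|^2+2\mu^2\|v_t\|^2.
\end{align*}
Now use $2\mu^2\le\mu$ and sum over $t$.
\end{proof}

The update does not depend on $\cL$, so we may apply the lemma with maps that depend on the comparator.

\begin{proof}[Proof of Lemma \ref{lem:variance}]
Note that $\mu\le1/2$. Lemma \ref{lem:energy} with the identity map gives
\begin{equation}\label{eq:level0}
\mu V_0\le2T+2\sum_tg_t\,a_t\tr M_tb_t.
\end{equation}
Next take $\cL M=My$. Then $\cL A_t=\beta_ta_t$ has norm at most one, so
\begin{equation}\label{eq:level1}
\mu V_y\le2T+2\sum_tg_t\,y\tr A_t\tr M_ty.
\end{equation}
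The matrix $X_t=A_t\tr M_t$ is the one shown to $\mathcal P^y$. It satisfies
\[
\|X_ty\|\le\|M_ty\|,\qquad\|X_t\tr y\|=|\beta_t|\,\|M_t\tr a_t\|\le\|M_t\|_\F.
\]
Apply Lemma \ref{lem:mat} with $u=v=y$ and $\eta=\mu$. Because $N_2\le N_3$, we have $N_2/\mu\le T$, and therefore
\[
\sum_tg_t\,y\tr X_ty\le\sum_tg_tr^y_t+\Lambda T+\frac\mu4(V_y+V_0).
\]
Substitute this in \eqref{eq:level1}, move $\mu V_y/2$ to the left, and multiply by two:
\[
\mu V_y\le(4+4\Lambda)T+4\sum_tg_tr_t^y+\mu V_0.
\]
By \eqref{eq:level0} and $\Lambda\ge1$,
\[
\mu V_y\le10\Lambda T+\sum_tg_t\big(4r_t^y+2a_t\tr M_tb_t\big).
\]
The same argument with $\cL M=M\tr x$ and $X_t=A_tM_t\tr$ gives this bound for $\mu V_x$, with $r_t^x$ in place of $r_t^y$. Adding the two bounds proves the lemma.
\end{proof}

One more application of the energy inequality gives the theorem.

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $\omega\in\R^{n_3}$ have entries $x\tr S_T^ly$, and define
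\[
E=\|\omega\|^2+\mu\sum_tm_t^2.
\]
Unrolling the update gives $\omega=\sum_t(g_t\alpha_t\beta_t-\mu m_t)c_t$. Take the inner product with $z$ and apply Cauchy--Schwarz. Since $\|z\|^2+\mu\sum_t\gamma_t^2\le2N_3$, for every $\kappa>0$ we get
\begin{equation}\label{eq:cs}
\sum_tg_t\alpha_t\beta_t\gamma_t=\ip z\omega+\mu\sum_t\gamma_tm_t\le\sqrt{2N_3E}\le\frac{N_3}\kappa+\frac\kappa2E.
\end{equation}
To bound $E$, use Lemma \ref{lem:energy} with $\cL M=x\tr My$:
\begin{equation}\label{eq:level2}
E\le2T+2\sum_tg_t\alpha_t\beta_tm_t.
\end{equation}
Let $X_t=A_t\otimes M_t\tr$, $u=x\otimes y$ and $v=y\otimes x$. By Lemma \ref{lem:facts}(i),
\[
u\tr X_tv=\alpha_t\beta_tm_t,\qquad X_tv=\beta_ta_t\otimes M_t\tr x,\qquad X_t\tr u=\alpha_tb_t\otimes M_ty.
\]
Thus $\sum_t(\|X_tv\|^2+\|X_t\tr u\|^2)\le V_x+V_y$. For $\eta=\theta\mu/2$ we have $N_1N_2/\eta=2\theta T$. Lemma \ref{lem:mat} for $\mathcal P^{xy}$, followed by Lemma \ref{lem:variance}, yields
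\begin{align*}
\sum_tg_t\alpha_t\beta_tm_t
&\le\sum_tg_tr_t^{xy}+2\Lambda\theta T+\frac\theta8\,\mu(V_x+V_y)\\
&\le\sum_tg_t\Big(r_t^{xy}+\frac\theta2h_t\Big)+\frac92\Lambda\theta T.
\end{align*}
Together with \eqref{eq:level2}, this gives
\begin{equation}\label{eq:E}
E\le2KT+2\sum_tg_tp_t.
\end{equation}
Insert \eqref{eq:E} in \eqref{eq:cs} with $\kappa=\sqrt{\mu/K}$. Since $q_t=\kappa p_t$,
\[
\mathcal R_T\le\frac{N_3}\kappa+\kappa KT=2\sqrt{N_3KT}.
\]
Finally, $N_3K=N_3+5\Lambda\sqrt{N_1N_2N_3}$.
\end{proof}

\section{Ebb for any number of modes}

The general algorithm adds two steps. It preconditions each mode, so that the norms of the comparator matter only logarithmically. It then merges the modes into three groups.

\subsection{Notation and definitions}

The raw inputs are $\xi_t^i\in\R^{d_i}$ with $\|\xi_t^i\|\le1$, and we are given norm bounds $B_i\ge1$. Set
\[
n_i=d_i+\lfloor d_i\log_2(1+B_i^2T)\rfloor,\qquad N_i=\min\{B_i^2,n_i\},\qquad P=\prod_{i=1}^kN_i.
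\]
Let $j\ge1$ be the smallest index with $N_1\cdots N_j\ge\sqrt P$. The three \emph{groups} are $\{1,\dots,j-1\}$, $\{j\}$ and $\{j+1,\dots,k\}$. The budget of a group is the product of the budgets of its modes. Empty products, including empty Kronecker products, equal $1$.

\subsection{The algorithm}

A mode with $B_i^2\le n_i$ is left as it is. Every other mode stores a matrix $C^i$ of selected past inputs, and expresses each new input as a combination of its columns.

\algbox{Algorithm 2: Ebb, general case.}{
Set $C^i=B_i^{-1}I_{d_i}$ for all $i$. Start Algorithm 1 with the three group budgets, placing the largest last.\\[2pt]
For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $\xi_t^1,\dots,\xi_t^k$.
\item For each $i$ with $B_i^2\le n_i$, let $a_t^i=\xi_t^i$.
\item For each other $i$, writing $C=C^i$ and $\xi=\xi_t^i$:\\
\hspace*{1em}if $\xi\tr(CC\tr)^{-1}\xi>1$, append $\xi$ to $C$ as a new column;\\
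\hspace*{1em}let $a_t^i=C\tr(CC\tr)^{-1}\xi$, padded with zeros to length $n_i$.
\item Give Algorithm 1 the vector $\bigotimes_{i\in G}a_t^i$ for each group $G$. Output its prediction, and pass $g_t$ back to it.
\end{enumerate}}

\begin{theorem}\label{thm:main}
Let $\Lambda=\log(2n_1\cdots n_k+1)$. For all $w^1,\dots,w^k$ with $\|w^i\|\le B_i$ and $|\ip{w^i}{\xi_t^i}|\le1$ for all $i,t$, Algorithm 2 satisfies
\[
\sum_{t=1}^Tg_t\Big(\prod_{i=1}^k\ip{w^i}{\xi_t^i}-q_t\Big)\le2\sqrt{T\Big(\max_iN_i+6\Lambda\sqrt{N_1\cdots N_k}\Big)}.
\]
\end{theorem}

With equal dimensions and norm bounds, this is the bound stated in the introduction. With unequal budgets it can improve on flattening for even $k$ as well, because it does not need a balanced partition of the modes into two groups.

The theorem also yields a refutation algorithm for arbitrary vectors. Write $R$ for its right-hand side. The number $R+\sum_tg_tq_t$ is an efficiently computed upper bound on the correlation of $(g_t)$ with every comparator. If the $g_t$ are independent uniform signs, its expectation is $R$. This remains true when each input depends on the earlier signs.

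\subsection{Analysis}

We first check that preconditioning preserves the comparator's predictions. We drop the index of the mode.

\begin{lemma}\label{lem:precond}
In a preconditioned mode, $C$ never has more than $n$ columns, and $\|a_t\|\le1$ for all $t$. If $\|w\|\le B$ and $|\ip w{\xi_t}|\le1$ for all $t$, then some $\widehat w\in[-1,1]^n$ satisfies $\ip{\widehat w}{a_t}=\ip w{\xi_t}$ for all $t$.
\end{lemma}

\begin{proof}
Appending $\xi$ multiplies $\det(CC\tr)$ by $1+\xi\tr(CC\tr)^{-1}\xi>2$. The determinant starts at $B^{-2d}$ and never exceeds $(B^{-2}+T)^d$. So at most $d\log_2(1+B^2T)$ columns are appended.

We have $\|a_t\|^2=\xi_t\tr(CC\tr)^{-1}\xi_t$. If $\xi_t$ was not appended, this is at most one by the test. If it was appended, the same bound follows from $CC\tr\succeq\xi_t\xi_t\tr$.

Let $\bar C$ be the final matrix, padded with zero columns to have $n$ columns. Columns are only ever appended, so $\bar Ca_t=\xi_t$ for every $t$. Set $\widehat w=\bar C\tr w$. Then $\ip{\widehat w}{a_t}=\ip w{\xi_t}$. Each entry of $\widehat w$ is zero, a coordinate of $w/B$, or one of the numbers $\ip w{\xi_t}$, and so lies in $[-1,1]$.
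\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\widehat w^i$ be given by Lemma \ref{lem:precond} in the preconditioned modes, and let $\widehat w^i=w^i$ in the others. In both cases $\|\widehat w^i\|^2\le N_i$. By Lemma \ref{lem:facts}(i), the three vectors $\bigotimes_{i\in G}\widehat w^i$ are admissible for the merged inputs and make the same predictions as the original comparator.

By the choice of $j$, the groups $\{1,\dots,j-1\}$ and $\{j+1,\dots,k\}$ have budgets at most $\sqrt P$. The largest group budget is therefore at most $\max_iN_i+\sqrt P$, and the three group budgets multiply to $P$. Theorem \ref{thm:three} and $\Lambda\ge1$ complete the proof.
\end{proof}

\section{Implementation details}

We count operations on real numbers. A round of Algorithm 1 contracts and updates $S_t$ in $O(n_1n_2n_3)$ operations. It also computes the eigenvalues of six symmetric matrices of order at most $2n_1n_2+1$. For fixed $k$, a round of Algorithm 2 thus takes time polynomial in the dimensions, $\log T$ and $\max_i\log B_i$. The outputs of the matrix predictors do not enter the updates of $S_t$ or $Z_t$. Hence computing each $q_t$ to within $1/T$ adds at most one to the regret.

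The algorithm also runs on inputs from Hilbert spaces given by kernels. Online Gram--Schmidt assigns the inputs of each mode coordinates in $\R^T$ that preserve inner products. Projecting $w^i$ onto the span of the inputs preserves its predictions and does not increase its norm. Theorem \ref{thm:main} with $d_i=T$ and $B_i=B$ then gives regret $\widetilde O(B^{k/2}\sqrt T)$, in time polynomial in $T$ and $\log B$.

\section{Consequences and optimality}

In this section $k\ge2$ is fixed, inputs lie in the unit ball of $\R^d$, and $D=\min\{d,B^2\}$.

\subsection{Polynomial networks}

Consider networks of arbitrary width,
\[
f(\xi)=\sum_j\lambda_j\ip{w_j}\xi^{k_j},\qquad\sum_j|\lambda_j|\le1,\quad k_j\in\{0,\dots,k\},\quad\|w_j\|\le B,
\]
whose pre-activations $\ip{w_j}{\xi_t}$ lie in $[-1,1]$ on the input sequence.

\begin{corollary}
There is a polynomial-time learner with regret $\widetilde O(\sqrt{D^{k/2}T})$ against all such networks, for any inputs and any convex $1$-Lipschitz losses. Moreover, given $\gamma>0$, there is a polynomial-time classifier that makes $\widetilde O(D^{k/2}/\gamma^2)$ mistakes on any sequence that such a network separates with margin $\gamma$.
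\end{corollary}

\begin{proof}
Give $(\xi_t,1)/\sqrt2$ to all $k$ modes. The weight vectors $(\sqrt2w_j,0)$ and $(0,\sqrt2)$ realize the factors $\ip{w_j}{\xi_t}$ and $1$. Comparators are closed under negation, so $f$ is a convex combination of comparators and Theorem \ref{thm:main} applies.

For classification with labels $\sigma_t\in\{\pm1\}$, predict the sign of $q_t$. After a mistake, update with $g_t=\sigma_t$. Otherwise restore the previous state. On each mistake $g_t(f(\xi_t)-q_t)\ge\gamma$. If the algorithm is run with horizon $T$ and makes $T$ mistakes, then $\gamma T\le\widetilde O(\sqrt{D^{k/2}T})$. This is false for a suitable $T=\widetilde O(D^{k/2}/\gamma^2)$.
\end{proof}

\subsection{Local learning with features}

On each round, $k$ items arrive with feature vectors $\xi_t^1,\dots,\xi_t^k$. The learner chooses a distribution $\pi_t$ over their joint labels in $[L]^k$. A payoff vector $\psi_t\in[-1,1]^{L^k}$ is then revealed, and the learner earns $\ip{\psi_t}{\pi_t}$. A \emph{linear labeling} is a matrix $W\in\R^{L\times d}$, with rows of norm at most $B$, such that every $W\xi_t^i$ is a probability vector. It plays $u_t=\bigotimes_iW\xi_t^i$.

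\begin{corollary}
For fixed $L$, there is a polynomial-time learner with regret $\widetilde O(\sqrt{D^{k/2}T})$ against all linear labelings.
\end{corollary}

With basis-vector features and $B=\sqrt d$, every fixed labeling of $d$ items is a linear labeling. That special case is the problem raised in \cite{christiano}.

\begin{proof}
Run one copy of Algorithm 2 for each element of $[L]^k$, and collect their predictions in a vector $q_t$. Let $\Delta(q)$ be the $\ell_1$ distance from $q$ to the probability simplex, and play a point $\pi_t$ attaining $\Delta(q_t)$. Choose a subgradient $s_t$ of $\Delta$ at $q_t$, so that $\|s_t\|_\infty\le1$. Give the copies the coordinates of $g_t=(\psi_t-s_t)/2$.

Since $\Delta(u_t)=0$, convexity gives $\Delta(q_t)\le\ip{s_t}{q_t-u_t}$. Hence
\[
\ip{\psi_t}{u_t-\pi_t}\le\ip{\psi_t}{u_t-q_t}+\Delta(q_t)\le2\ip{g_t}{u_t-q_t}.
\]
Each coordinate of $u_t$ is a product of $k$ linear forms with values in $[0,1]$. Summing over $t$ and applying Theorem \ref{thm:main} to each copy proves the claim.
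\end{proof}

\subsection{Optimality of the exponent}

Our lower bound is conditional. A $k$-XOR instance consists of constraints $w_{i_1}\cdots w_{i_k}=\sigma$ on $w\in\{\pm1\}^d$. In a random instance all indices and signs are independent and uniform. For $k\ge3$, the \emph{random $k$-XOR assumption} says that for every $\delta>0$, no polynomial-time algorithm on instances with $\lceil d^{k/2-\delta}\rceil$ constraints does both of the following:
\begin{itemize}
\item accepts, with probability at least $2/3$, every instance in which three quarters of the constraints can be satisfied;
\item accepts a random instance with probability $o(1)$.
\end{itemize}
The assumption is supported by sum-of-squares lower bounds \cite{grigoriev,schoenebeck}. The reduction below is the standard one from refutation to learning \cite{dls,bm}.

\begin{theorem}
Under the random $k$-XOR assumption, for every $\delta>0$, no polynomial-time learner guarantees regret $O(d^{k/4-\delta}\sqrt T)$ with probability $2/3$. This holds even for basis-vector inputs and sign-vector comparators.
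\end{theorem}

\begin{proof}
We may assume $\delta<1/4$. Present the $T=\lceil d^{k/2-\delta}\rceil$ constraints in order, encoding indices as basis vectors. Use the loss $|q-\sigma_t|$. The assumed regret is $o(T)$. Let $\bar q_t$ be $q_t$ clipped to $[-1,1]$, which can only reduce the loss. Accept if
\[
\sum_t|\bar q_t-\sigma_t|=T-\sum_t\sigma_t\bar q_t\le\frac{3T}4.
\]
An assignment satisfying three quarters of the constraints has loss at most $T/2$. For large $d$, such instances are therefore accepted with probability at least $2/3$. On a random instance, $\sum_t\sigma_t\bar q_t$ is a martingale with increments in $[-1,1]$. By Azuma's inequality the acceptance probability is at most $e^{-T/32}$.
\end{proof}

Since $B=\sqrt d$ in this construction, the exponents of $d$ and of $B$ in our upper bound are both optimal under the assumption.

\appendix

\section{Trading time for regret}

Refutation algorithms can use fewer constraints by working in a tensor power of the original space \cite{rrs,wem,hastings,sh}. For three modes the same trade-off holds online and with arbitrary inputs. We do not prove the corresponding trade-off for odd $k\ge5$.

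\begin{theorem}
Let $N_1=N_2=N_3=N$, $T\ge2N$, $n=n_1+n_2+1$ and $\Lambda'=\log(2n^2+1)$. For every integer $1\le s\le N$, there is a deterministic algorithm that takes time $n_3\,n^{O(s)}$ per round and has regret
\[
\mathcal R_T\le12\sqrt{\Lambda'\,T\,N^{3/2}/\sqrt s}
\]
against every admissible comparator.
\end{theorem}

\begin{proof}
Let $\rho=2N/s\ge2$. For $M\in\R^{n_1\times n_2}$, let $\bar M$ be the $n\times n$ matrix with block sizes $n_1,n_2,1$ that has $M$ in block $(1,2)$ and zeros elsewhere. Define
\[
M^{[s]}=\frac{2N}s\sum_{j=1}^sI^{\otimes(j-1)}\otimes\bar M\otimes I^{\otimes(s-j)}.
\]
We change Algorithm 1 as follows. The predictor $\mathcal P^{xy}$ becomes $\Mat(1,\eta)$ with $\eta=\mu/(4\rho^{3/2})$, and is shown $X_t=A_t^{[s]}\otimes(M_t^{[s]})\tr$. We set $p_t=2r_t^{xy}+\sqrt\rho\,h_t$ and $K=23\Lambda'\sqrt\rho$. These changes do not affect Lemma \ref{lem:variance}, \eqref{eq:cs} or \eqref{eq:level2}, so it suffices to prove \eqref{eq:E}.

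Choose $\zeta\in\R$ so that $w=(x,y,\zeta)/\sqrt{2N}$ is a unit vector, and let $\chi=w^{\otimes s}$. Then $\chi\tr M^{[s]}\chi=x\tr My$. Expanding the square gives
\[
\|M^{[s]}\chi\|^2=\frac{4N^2}{s^2}\Big(s(s-1)(w\tr\bar Mw)^2+s\|\bar Mw\|^2\Big)\le(x\tr My)^2+\rho\|My\|^2.
\]
Likewise $\|(M^{[s]})\tr\chi\|^2\le(x\tr My)^2+\rho\|M\tr x\|^2$. For $M=A_t$ both bounds are at most $1+\rho\le2\rho$. So with $u=\chi\otimes\chi$ we have $u\tr X_tu=\alpha_t\beta_tm_t$ and
\[
\|X_tu\|^2+\|X_t\tr u\|^2\le4\rho\,m_t^2+2\rho^2\big(\|M_t\tr x\|^2+\|M_ty\|^2\big).
\]
The matrices $X_t$ have order $n^{2s}$, and $\log(2n^{2s}+1)\le s\Lambda'$. Also $s/\eta=8\sqrt\rho\,T$ and $\eta\rho\le\mu/4$. Lemmas \ref{lem:mat} and \ref{lem:variance}, with $\Lambda\le\Lambda'$, give
\begin{align*}
\sum_tg_t\alpha_t\beta_tm_t
&\le\sum_tg_tr_t^{xy}+8\Lambda'\sqrt\rho\,T+\frac\mu4\sum_tm_t^2+\frac{\sqrt\rho}8\,\mu(V_x+V_y)\\
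&\le\frac12\sum_tg_tp_t+\frac{21}2\Lambda'\sqrt\rho\,T+\frac E4.
\end{align*}
Substituting in \eqref{eq:level2} and rearranging,
\[
E\le4T+42\Lambda'\sqrt\rho\,T+2\sum_tg_tp_t\le2KT+2\sum_tg_tp_t.
\]
As before, the regret is at most $2\sqrt{NKT}$. The theorem follows because $2\sqrt{23\sqrt2}<12$.
\end{proof}

\section{Proof of Lemma \ref{lem:mat}}\label{app:mat}

\begin{proof}
Let $\Phi_t=\log\Tr e^{Z_t}$. Then $\Phi_0=\log(2n+1)$ and $\Phi_t=\phi_t(g_t)$. By concavity of the logarithm and Lemma \ref{lem:facts}(iii),
\[
\frac{\phi_t(1)+\phi_t(-1)}2\le\log\Tr\Big(e^{Z_{t-1}}\cosh(\eta Y_t)\,e^{-\eta^2Y_t^2/2}\Big)\le\Phi_{t-1}.
\]
The second step applies $\cosh\lambda\le e^{\lambda^2/2}$ to the eigenvalues of $\eta Y_t$. By Lemma \ref{lem:facts}(ii), $\phi_t$ is convex, so on $[-1,1]$ it lies below its chord. Therefore
\[
\Phi_t\le\frac{\phi_t(1)+\phi_t(-1)}2+g_t\,\frac{\phi_t(1)-\phi_t(-1)}2\le\Phi_{t-1}+\frac\eta N\,g_tr_t.
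\]
Choose $\zeta\in\R$ so that $w=(u,v,\zeta)$ has $\|w\|^2=2N$. Then $w\tr Y_tw=2u\tr X_tv$ and $w\tr Y_t^2w=\|X_tv\|^2+\|X_t\tr u\|^2$. Since $w\tr Z_Tw\le2N\Phi_T$,
\[
2\eta\sum_tg_t\,u\tr X_tv-\frac{\eta^2}2\sum_t\big(\|X_tv\|^2+\|X_t\tr u\|^2\big)\le2N\log(2n+1)+2\eta\sum_tg_tr_t.
\]
Dividing by $2\eta$ proves the lemma.
\end{proof}

\end{document}
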